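\documentclass[aps,prl,onecolumn,nobibnotes]{revtex4-2}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,dsfont}
\usepackage{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Cm}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\id}{\mathds{1}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{The Large-Sample Limit of Quantum Bayesian Retrodiction in Convex Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A classical posterior concentrates on the maximizer of the expected log-likelihood, even when no hypothesis fits the data exactly. We find the corresponding limit for quantum retrodiction. For a finite-dimensional convex model, a regular prior such as the Hilbert--Schmidt measure, and many copies of a full-rank evidence state, we prove that every rotated Petz posterior converges to a single state. These states trace out the unique maximizer of a log-likelihood defined on paths, and the Kubo--Mori posterior converges to a distribution along that path. We determine exactly when the path reduces to the maximum-likelihood state. In an explicit qubit example, no measurement that obeys Bayes' theorem on commuting evidence converges to the maximum-likelihood state.
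\end{abstract}

\maketitle

Bayesian inference and maximum-likelihood estimation start from different principles, yet in classical statistics they agree once the data are plentiful. When the true distribution belongs to the model this says little, because every consistent method finds it. The real link is Berk's theorem~\cite{Berk,KvdV}. When the true distribution lies outside the model, different methods select different approximations to it, and the posterior selects the one with the largest expected log-likelihood. Measurement outcomes are classical data, so the same theorem connects Bayesian~\cite{Schack,BlumeKohout} and maximum-likelihood~\cite{Hradil} quantum tomography.

Quantum retrodiction extends Bayes' rule to evidence that is itself a quantum state. Its standard tools are the Petz map~\cite{Petz,LS,PB} and its rotated versions~\cite{Junge,SBT}. Murk, Tan, M\"uller, and \v{S}afr\'anek~\cite{Murk} recently introduced another rule, the Kubo--Mori (KM) update, as a gradient of the quantum log-likelihood $\Tr[X\ln\E(\sigma)]$. They suggested that quantum Bayesian inference may naturally amount to maximizing this likelihood. Sidajaya, Aw, Liu, and Scarani~\cite{Sidajaya} then showed that, for measurement channels, the Petz map reproduces Bayesian tomography if the prior is an ensemble of candidate states~\cite{LSB}. This leaves open the question that Berk's theorem answers classically. Which state does a quantum Bayesian come to believe in, after receiving many copies of quantum evidence that no candidate explains exactly?

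The closest earlier results concern two neighboring problems. For an ensemble, the Petz map is the pretty good measurement~\cite{HW}, which is known to perform tomography for suitable priors when the true state is among the candidates~\cite{Haah}. In composite hypothesis testing, a mixture of tensor powers can be closer in relative entropy to a given tensor power than any of its components, by an amount proportional to the number of copies~\cite{BBH,FFF}. Beigi, Rubboli, and Tomamichel~\cite{BRT} found a single-copy criterion for nonadditivity of this kind. These works do not determine the posterior for evidence outside the model.

Here we determine it for finite-dimensional convex models, full-rank evidence, and regular priors. The Petz posterior with rotation parameter $t$ converges to a single state $Y_*(t)$ that does not depend on the prior. The path $t\mapsto Y_*(t)$ is the unique maximizer of an extension of the log-likelihood from states to paths. For commuting models it is constant, and Berk's theorem is recovered. In general it moves, and then the KM posterior remains spread along it however many copies are supplied. We characterize when this happens, show that it is the typical behavior for overlapping marginals, and solve a class of models in closed form.

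\paragraph*{Mathematical preliminaries.}
The model is a compact convex set $\Cm$ of density matrices on $\mathbb{C}^m$, and the evidence is a density matrix $X$ that need not belong to $\Cm$. Throughout, we assume
\begin{equation}\label{eq:assumptions}
X>0,\qquad \Cm\ \text{contains a state}\ Y_0>0 .
\end{equation}
The main example is the set $\Cm=\{\E(\sigma)\}$ of predictions of a channel $\E$. The log-likelihood $\LL_X(Y)=\Tr[X\ln Y]$ is strictly concave. Its unique maximizer $\hat Y\in\Cm$, the maximum-likelihood estimate (MLE), has full rank.

A prior is a probability measure $\mu$ on $\Cm$. We call it \emph{regular} if there is a $\kappa\geqslant0$ such that
\begin{equation}\label{eq:regular}
\int f\Big(\frac{Y+\epsilon Y'}{1+\epsilon}\Big)\,\mu(dY)\leqslant(1+\epsilon)^{\kappa}\int f(Y)\,\mu(dY)
\end{equation}
for all $Y'\in\Cm$, $\epsilon>0$, and Borel functions $f\geqslant0$. Every prior with a positive Lipschitz density on $\Cm$ is regular. So are the priors obtained from the Hilbert--Schmidt measure, or from a full-rank Wishart ensemble~\cite{ZS}, on the input of a channel; see the Supplementary Material (SM).

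The forward process prepares $n$ copies of the candidate $Y$, and its prior prediction is $S_n=\int Y^{\otimes n}\mu(dY)$. Applying the rotated Petz map of this process to the evidence $X^{\otimes n}$ gives the posterior
\begin{equation}\label{eq:posterior}
\pi_{n,t}(dY)=\Tr\big[A_n(t)\,Y^{\otimes n}\big]\,\mu(dY),
\qquad
A_n(t)=S_n^{-(1+it)/2}X^{\otimes n}S_n^{-(1-it)/2}.
\end{equation}
The ordinary Petz map is the case $t=0$. The KM update~\cite{Murk} gives
\begin{equation}\label{eq:KM}
\pi_n^{\mathrm{KM}}=\int_{\mathbb{R}}\beta_0(t)\,\pi_{n,t}\,dt,
\qquad
\beta_0(t)=\frac{\pi}{2(\cosh\pi t+1)} .
\end{equation}
Because the input of the process is classical, the KM update coincides here with the averaged rotated Petz map~\cite{Junge} and with the decoder of Ref.~\cite{BT}. Each posterior is the outcome distribution of a collective measurement on $X^{\otimes n}$. For a measurement channel, all of them equal the posterior of Bayesian tomography averaged over the data.

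We compare measures on $\Cm$ by the Wasserstein-1 distance $W$ associated with the trace norm, which metrizes weak convergence. The point mass at $Y$ is denoted by $\delta_Y$.

\paragraph*{Log-likelihood of a path.}
A \emph{path} $\bY$ is a measurable family of positive matrices $Y(t)$, $t\in\mathbb{R}$, such that $Y(t)$ and $Y(t)^{-1}$ are bounded. Paths that agree almost everywhere are identified. Every path has a unique \emph{factor}: a bounded holomorphic matrix function $G_{\bY}$ on the strip $|\operatorname{Re}z|<1$ with
\begin{equation}\label{eq:factor}
G_{\bY}(0)=\id,\qquad
G_{\bY}(-\bar z)^\dagger G_{\bY}(z)=\id,\qquad
G_{\bY}(1+it)^\dagger G_{\bY}(1+it)=Y(t),
\end{equation}
where the last identity holds for almost every $t$ (see the End Matter). Writing $G^{-\dagger}=(G^{-1})^\dagger$, we define
\begin{equation}\label{eq:pathL}
\LL_X[\bY]=2\Tr\big[X\,G_{\bY}'(0)\big],
\qquad
A_{\bY}(t)=G_{\bY}(1+it)^{-1}X\,G_{\bY}(1+it)^{-\dagger}.
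\end{equation}
A constant path has the factor $Y^{z/2}$. Then $\LL_X[\bY]=\Tr[X\ln Y]$, and $A_{\bY}(t)=Y^{-(1+it)/2}XY^{-(1-it)/2}$ is the operator that appears in the rotated Petz map. If all the values of a path commute, $\LL_X[\bY]$ is the $\beta_0$-average of $\LL_X(Y(t))$, and moving brings no advantage. A noncommuting path can have a larger log-likelihood than any state in the model.

\begin{theorem}[Most likely path]\label{thm:path}
Among the paths with values in $\Cm$, the functional $\LL_X$ has a unique maximizer $\bY_*$. A path $\bY$ with values in $\Cm$ is this maximizer iff, for almost every $t$,
\begin{equation}\label{eq:KKT}
\Tr\big[A_{\bY}(t)\,Y'\big]\leqslant1\quad\text{for all }Y'\in\Cm .
\end{equation}
\end{theorem}

This optimization involves only matrices on one copy of the system, and it makes no reference to the prior.

\paragraph*{Limit of the posterior.}
Our main result is that quantum Bayesian retrodiction finds the most likely path, one point for each value of the rotation parameter.

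\begin{theorem}[Quantum Berk theorem]\label{thm:main}
Assume \eqref{eq:assumptions}, and let the prior be regular. Then $\bY_*$ can be chosen continuous, and the following hold.

(a) For every $t\in\mathbb{R}$,
\begin{equation}
\pi_{n,t}\longrightarrow\delta_{Y_*(t)}\qquad(n\to\infty).
\end{equation}
The distance $W$ is $O(n^{-1/6}\ln^{2/3}n)$, uniformly for bounded $t$. In particular, the Petz posterior concentrates at $Y_*(0)$.

(b) On average over $t$, the posterior contracts at the rate $n^{-1/2}$. For all $n\geqslant1$ and $R>0$,
\begin{equation}\label{eq:contraction}
\int\beta_0(t)\;\pi_{n,t}\Big\{Y:\|Y-Y_*(t)\|_1>\frac{R}{\sqrt n}\Big\}\,dt\leqslant C\,\frac{\ln(2+R^2)}{R^2}.
\end{equation}

(c) The KM posterior satisfies
\begin{equation}\label{eq:KMlimit}
W\Big(\pi_n^{\mathrm{KM}},\int\beta_0(t)\,\delta_{Y_*(t)}\,dt\Big)\leqslant\frac{C}{\sqrt n}.
\end{equation}
The constant $C$ depends only on $m$, $\kappa$, and the smallest eigenvalue of $X$.
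\end{theorem}

The boundary of $\Cm$ need not be smooth, and the path may touch it. By (a) and dominated convergence, an average of rotated Petz maps with any probability weight $\nu$ has the limit $\int\delta_{Y_*(t)}\,\nu(dt)$. For priors that merely have full support, such as the Bures measure, the KM posterior has the same limit in the Ces\`aro sense; see the SM.

The classical proof applies the law of large numbers to a likelihood ratio, which is not available here. We instead study how $\Tr[X^{\otimes n}\ln S_n]$ grows when copies are added. Regularity of the prior forces each increment to be at least $\LL_X[\bY_*]-\kappa/n$. An inequality for holomorphic functions shows that increments this large are possible only if $\pi_{n,t}$ is concentrated near $Y_*(t)$ for most $t$. A variance bound for $\ln S_n$ then extends the conclusion to every $t$. The proofs are given in the End Matter and the SM.

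\paragraph*{Relation between Bayesian retrodiction and maximum likelihood.}
We can now decide when the two principles agree.

\begin{theorem}\label{thm:criterion}
For a regular prior, the following are equivalent.

(i) The KM posterior converges to a point mass.

(ii) Every rotated Petz posterior converges to $\delta_{\hat Y}$.

(iii) For all $t\in\mathbb{R}$ and $Y\in\Cm$,
\begin{equation}\label{eq:criterion}
\Tr\big[\hat Y^{-(1+it)/2}X\,\hat Y^{-(1-it)/2}\,Y\big]\leqslant1 .
\end{equation}
\end{theorem}

Condition (iii) is the one that Beigi, Rubboli, and Tomamichel~\cite{BRT} identified for the additivity of a minimized relative entropy. It holds whenever $[X,\hat Y]=0$, and in particular whenever $X\in\Cm$. If $\hat Y=\E(\hat\sigma)$ with $\hat\sigma>0$, it states that $\hat\sigma$ is a fixed point of the single-copy rotated Petz update for \emph{every} $t$. Maximum likelihood requires only the $\beta_0$-average of \eqref{eq:criterion}, which is the KM fixed-point equation of Ref.~\cite{Murk}.

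The stronger requirement is rarely met. Let $V$ be the real span of $\Cm$, and let $\mathcal{U}$ be the set of full-rank evidence states whose MLE lies in the relative interior of $\Cm$. Since $\hat Y$ depends continuously on $X$, this is an open neighborhood of that relative interior in the space of states.

\begin{theorem}\label{thm:generic}
If $i[\ln Y,V]\subseteq V$ for every $Y$ in the relative interior of $\Cm$, then condition (iii) holds for every $X\in\mathcal{U}$. Otherwise, it fails for Lebesgue-almost every $X\in\mathcal{U}$.
\end{theorem}

Consider the multi-view problem of Ref.~\cite{Murk}, in which $\E(\sigma)=\frac16\bigoplus_{i<j}\sigma_{ij}$ collects the two-qubit marginals of four qubits $A,B,C,D$. The maximally mixed state is an interior prediction. Differentiating $i[\ln Y,V]\subseteq V$ at that point would give $i[V,V]\subseteq V$. Now $V$ contains the operators $\sigma_x\otimes\sigma_x$ and $\sigma_x\otimes\sigma_y$ supported on the $AB$ block. Their commutator is proportional to $\id\otimes\sigma_z$ on that block and vanishes on the $BC$ block, so its two marginals on $B$ disagree. The second alternative therefore applies: for almost every $X\in\mathcal{U}$, the KM posterior does not concentrate.

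\paragraph*{Exactly solvable models.}
Let $\mathbb{E}$ be the Hilbert--Schmidt projection onto a unital $*$-subalgebra $\mathcal{N}$. Suppose that all $Y\in\Cm$ have the same projection $\mathbb{E}(Y)=\tau$, and put $\bar X=\mathbb{E}(X)$. The function $G(z)=X^{z/2}\bar X^{-z/2}\tau^{z/2}$ is the factor of the path
\begin{equation}\label{eq:solvable}
Y(t)=\tau^{(1-it)/2}\,\bar X^{-(1-it)/2}\,X\,\bar X^{-(1+it)/2}\,\tau^{(1+it)/2}.
\end{equation}
Here $A_{\bY}(t)=\tau^{-(1+it)/2}\bar X\tau^{-(1-it)/2}$ belongs to $\mathcal{N}$, so $\Tr[A_{\bY}(t)Y']=\Tr[A_{\bY}(t)\tau]=1$ for all $Y'\in\Cm$. By Theorem~\ref{thm:path}, the path \eqref{eq:solvable} equals $\bY_*$ whenever it stays in $\Cm$. Rotated extensions of this form also occur in the Uhlmann theorem for relative entropies~\cite{MSR}.

In process tomography, $\Cm$ is the set of Choi states, defined by $\Tr_BY_{AB}=\id/d_A$, and the path always stays in $\Cm$. The Petz posterior thus converges to $X_A^{-1/2}X_{AB}X_A^{-1/2}/d_A$, the normalized conditional state of Leifer and Spekkens~\cite{LS}.

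As a second example, take
\begin{equation}\label{eq:qubit}
\E(\sigma)=\tfrac12\sigma+\tfrac14\sigma_x\sigma\sigma_x+\tfrac14\sigma_y\sigma\sigma_y,
\qquad
X=\tfrac12(\id+a\sigma_x+b\sigma_z),
\end{equation}
with $0<b<1$ and $0<a\leqslant\frac12\sqrt{1-b^2}$. The model is the equatorial disk of radius $1/2$ in the Bloch ball. The MLE is real by uniqueness, so it commutes with $\sigma_x$, and a scalar maximization gives its Bloch vector $(a,0,0)$. Taking $\mathcal{N}$ to be the diagonal matrices, we find that $Y_*(t)$ has the Bloch vector
\begin{equation}\label{eq:circle}
\frac{a}{\sqrt{1-b^2}}\,(\cos\theta t,\,-\sin\theta t,\,0),\qquad\theta=\artanh b .
\end{equation}
The KM posterior spreads over a whole circle, and the MLE does not lie on it. For $a=0.14$ and $b=0.96$, maximum likelihood assigns the input a transverse polarization of $0.28$, whereas the Petz posterior becomes certain that the input is the pure state $|+\rangle$.

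Choosing a different measurement as the Bayes rule does not remove the discrepancy. We call a POVM $M_n(dY)$ with outcomes in $\Cm$ \emph{Bayesian} if
\begin{equation}\label{eq:bayesian}
\Tr[Z\,M_n(dY)]=\Tr\big[ZS_n^{-1}Y^{\otimes n}\big]\,\mu(dY)\quad\text{whenever }[Z,S_n]=0 .
\end{equation}
This asks only for Bayes' theorem on evidence that commutes with the prediction. It is satisfied by the rotated Petz maps and by all their averages.

\begin{theorem}\label{thm:nogo}
In the example \eqref{eq:qubit}, with the Hilbert--Schmidt prior on the input, let $M_n$ be any sequence of Bayesian POVMs. When $M_n$ is applied to $X^{\otimes n}$, the Bloch radius of the outcome converges in probability to $a/\sqrt{1-b^2}$. In particular, the outcome does not converge to the MLE.
\end{theorem}

\paragraph*{Discussion and conclusions.}
Under our assumptions, the suggestion of Ref.~\cite{Murk} has a precise answer. Quantum Bayesian retrodiction from many copies does maximize a likelihood, but it maximizes over paths of states. All the rotated Petz maps return the MLE exactly when the best path is constant. Unless the model has the modular symmetry of Theorem~\ref{thm:generic}, this fails for almost all evidence with an interior MLE. There is no conflict with the theorems of Ref.~\cite{Murk}, which concern the iteration of a single-copy update.

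The result also distinguishes the candidate Bayes rules. The Petz map always settles on one hypothesis, which need not be the most likely one. The KM update settles on one hypothesis only when that hypothesis is the MLE. The rotation parameter, usually regarded as a technical device in recoverability bounds, labels the different conclusions that can be drawn from the same prior and the same evidence.

We have not treated singular evidence, for which the maximizer need not be unique, or nonconvex models. We also leave open whether the rate $n^{-1/2}$ holds at every fixed $t$, and what the fluctuations around the path look like. Their description would be a quantum Bernstein--von Mises theorem for misspecified models.

\section*{End Matter}

\paragraph*{Factor of a path.}
We use the matrix factorization theorem of Wiener and Masani~\cite{WM,HL} in the following form. Let $w$ be a measurable matrix function on the unit circle with $c\id\leqslant w\leqslant c'\id$ and $c>0$. Then there is a bounded holomorphic matrix function $G$ on the disk, with bounded inverse, whose nontangential boundary values satisfy $G^\dagger G=w$ almost everywhere. It is unique up to a constant unitary on the left.

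We transfer this statement conformally to the strip $|\operatorname{Re}z|<1$ and apply it to $w(\pm1+it)=Y(t)^{\pm1}$. If $G$ is a solution, then so is $G(-\bar z)^{-\dagger}$. Hence $G(-\bar z)^{-\dagger}=UG(z)$ for a unitary $U$. At $z=0$, this shows that the positive matrix $G(0)^\dagger G(0)$ is its own inverse, so $G(0)$ is unitary. We may therefore normalize $G(0)=\id$, and then $U=\id$. This proves the existence of a factor. Conversely, a function satisfying \eqref{eq:factor} solves the same boundary problem, so the factor is unique.

By \eqref{eq:factor}, $G_{\bY}$ is unitary on the imaginary axis and $G_{\bY}'(0)$ is Hermitian. Uniqueness gives $G_{\bY\otimes\bZ}=G_{\bY}\otimes G_{\bZ}$ and $G_{c\bY}(z)=c^{z/2}G_{\bY}(z)$. Consequently,
\begin{equation}\label{eq:additive}
\LL_{X\otimes X'}[\bY\otimes\bZ]=\LL_X[\bY]+\LL_{X'}[\bZ],
\qquad
\LL_X[c\bY]=\LL_X[\bY]+\ln c .
\end{equation}

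\paragraph*{Comparison of two paths.}
Matrix factorization is a standard tool in the complex interpolation of families of norms~\cite{CCRSW}. The differentiation at the edge of a strip used below, which produces $\beta_0$, follows Refs.~\cite{Junge,SBT}. What we need in addition is the remainder term in \eqref{eq:A}. We write $\|\cdot\|_2$ for the Hilbert--Schmidt norm.

\begin{lemma}\label{lem:compare}
Let $X$ be a density matrix and let $\bY,\bZ$ be paths, in any finite dimension. Put $F(t)=G_{\bZ}(1+it)G_{\bY}(1+it)^{-1}\sqrt X$, so that $\|F(t)\|_2^2=\Tr[A_{\bY}(t)Z(t)]$. Then
\begin{align}
\LL_X[\bY]-\LL_X[\bZ]&\geqslant\int\beta_0(t)\Big(1-\|F(t)\|_2^2+\|F(t)-\sqrt X\|_2^2\Big)dt,\label{eq:A}\\
\LL_X[\bZ]-\LL_X[\bY]&\geqslant\int\beta_0(t)\Big(1-\Tr\big[Y(t)A_{\bY}(t)Y(t)Z(t)^{-1}\big]\Big)dt.\label{eq:B}
\end{align}
Moreover,
\begin{equation}\label{eq:C}
\Tr[A_{\bY}(t)Z(t)]\leqslant c\ \text{ for almost all }t
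\quad\Longrightarrow\quad
\LL_X[\bZ]\leqslant\LL_X[\bY]+\ln c .
\end{equation}
\end{lemma}

\begin{proof}
Let $f(z)=G_{\bZ}(z)G_{\bY}(z)^{-1}\sqrt X$ and
\begin{equation}
u(z)=2-2\operatorname{Re}\Tr\big[\sqrt X f(z)\big]=1-\|f(z)\|_2^2+\|f(z)-\sqrt X\|_2^2 .
\end{equation}
The function $u$ is bounded and harmonic. It is nonnegative on the imaginary axis, where $\|f\|_2=1$. It vanishes at $0$, and its derivative there along the real axis is $\LL_X[\bY]-\LL_X[\bZ]$. In the Poisson formula for the strip $0<\operatorname{Re}z<1$, we drop the contribution of the imaginary axis and obtain
\begin{equation}
u(s)\geqslant\int\frac{\sin\pi s}{2(\cosh\pi t+\cos\pi s)}\,u(1+it)\,dt,\qquad0<s<1 .
\end{equation}
Dividing by $s$ and letting $s\to0$ gives \eqref{eq:A} by dominated convergence.

The same argument applies to $u(-z)$. Since $\beta_0$ is even, it gives $\LL_X[\bZ]-\LL_X[\bY]\geqslant\int\beta_0(t)\,(1-\|f(-1+it)\|_2^2)\,dt$. By \eqref{eq:factor}, $f(-1+it)=G_{\bZ}^{-\dagger}G_{\bY}^\dagger\sqrt X$, with both factors evaluated at $1+it$. Its squared norm is $\Tr[G_{\bY}^\dagger XG_{\bY}Z(t)^{-1}]$, and $G_{\bY}^\dagger XG_{\bY}=Y(t)A_{\bY}(t)Y(t)$. This proves \eqref{eq:B}.

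Finally, \eqref{eq:C} follows from \eqref{eq:A} applied to $\bZ/c$, together with \eqref{eq:additive}.
\end{proof}

\clearpage
\section*{Supplementary Material}

We write $\xi>0$ and $\gamma>0$ for the smallest eigenvalues of $X$ and $Y_0$, respectively. We repeatedly use the identity $\Tr[A_{\bY}(t)Y(t)]=1$, which follows from \eqref{eq:factor} and \eqref{eq:pathL}.

\subsection*{Regular priors}

The map $Y\mapsto Y_\epsilon=(Y+\epsilon Y')/(1+\epsilon)$ sends a convex set of dimension $p$ into itself and multiplies volumes by $(1+\epsilon)^{-p}$. A density $q$ therefore satisfies \eqref{eq:regular} with $\kappa=p+\kappa'$ as soon as $q(Y)\leqslant(1+\epsilon)^{\kappa'}q(Y_\epsilon)$.

If $\ln q$ is $L$-Lipschitz, we may take $\kappa'=2L$, because $\|Y-Y_\epsilon\|_1\leqslant2\epsilon/(1+\epsilon)\leqslant2\ln(1+\epsilon)$. For the Wishart density $q(\sigma)\propto(\det\sigma)^{K-d}$ on $d$-dimensional states, with $K\geqslant d$, the inequality $\sigma\leqslant(1+\epsilon)\sigma_\epsilon$ gives $\kappa'=d(K-d)$ and $\kappa=dK-1$. The Hilbert--Schmidt measure is the case $K=d$. Since a channel is affine, \eqref{eq:regular} passes from a prior on the inputs to its image on the predictions.

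Shrinking a convex set toward a competitor is the device used by Blum and Kalai~\cite{BK} for universal portfolios. Here it yields an operator form of Laplace's rule of succession. We set $S_0=1$.

\begin{lemma}\label{lem:succession}
For a regular prior and $n\geqslant1$, we have $S_n>0$ and
\begin{equation}\label{eq:succession}
\Tr\big[A_n(t)\,(S_{n-1}\otimes Y')\big]\leqslant1+\frac{\kappa}{n}
\qquad\text{for all }t\in\mathbb{R},\ Y'\in\Cm .
\end{equation}
\end{lemma}

\begin{proof}
Applying \eqref{eq:regular} to $f(Y)=\langle v|Y^{\otimes n}|v\rangle$ for every vector $v$ gives
\begin{equation}
\int(Y+\epsilon Y')^{\otimes n}\mu(dY)\leqslant(1+\epsilon)^{n+\kappa}S_n .
\end{equation}
The two sides agree at $\epsilon=0$. Differentiating there gives $\sum_{k=1}^nT_k\leqslant(n+\kappa)S_n$, where $T_k$ acts as $Y'$ on copy $k$ and as $S_{n-1}$ on the others. The choice $Y'=Y_0$ shows inductively that $S_n>0$. Since $A_n(t)$ is positive and permutation invariant, and $\Tr[A_n(t)S_n]=1$, taking the trace against $A_n(t)$ proves \eqref{eq:succession}.
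\end{proof}

\subsection*{Proof of Theorem~\ref{thm:path}}

\paragraph*{Sufficiency and uniqueness.}
Suppose that $\bY$ satisfies \eqref{eq:KKT}, and let $\bZ$ take values in $\Cm$. Then $\|F(t)\|_2\leqslant1$ in \eqref{eq:A}, so $\LL_X[\bY]\geqslant\LL_X[\bZ]$. Equality forces $F(t)=\sqrt X$ almost everywhere. Since $X$ is invertible, the two factors then have the same values at $1+it$, and $\bZ=\bY$. It remains to construct a path in $\Cm$ that satisfies \eqref{eq:KKT}.

\paragraph*{A restricted maximizer.}
Let $\Cm'=\{Y\in\Cm:Y\geqslant\frac{\xi}{2}Y_0\}$, which contains $Y_0$. The paths with values in $\Cm'$ form a closed, bounded, convex subset of the matrix-valued space $L^2(\beta_0\,dt)$. A maximizing sequence $\bZ_j$ in this set therefore has a subsequence that converges weakly to a member $\bY_*$. Put $A_*=A_{\bY_*}$, which is a bounded function. Along the subsequence, \eqref{eq:A} gives
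\begin{equation}
\LL_X[\bZ_j]\leqslant\LL_X[\bY_*]+\int\beta_0\Tr\big[A_*(Z_j-Y_*)\big]dt\longrightarrow\LL_X[\bY_*].
\end{equation}
Thus $\bY_*$ maximizes $\LL_X$ among the paths in $\Cm'$.

Let $\bZ$ be another such path, and let $\bY_\epsilon=\bY_*+\epsilon(\bZ-\bY_*)$ with $0<\epsilon<1$. Uniformly in $t$, we have $Y_\epsilon^{-1}=Y_*^{-1}-\epsilon Y_*^{-1}(Z-Y_*)Y_*^{-1}+O(\epsilon^2)$. By \eqref{eq:B},
\begin{equation}
0\geqslant\LL_X[\bY_\epsilon]-\LL_X[\bY_*]\geqslant\epsilon\int\beta_0\big(\Tr[A_*Z]-1\big)dt-O(\epsilon^2),
\end{equation}
so the integral is nonpositive. Given $Y'\in\Cm'$, choose $Z(t)=Y'$ where $\Tr[A_*(t)Y']>1$, and $Z(t)=Y_*(t)$ elsewhere. It follows that the first set is null. Letting $Y'$ run through a countable dense subset, we find that, for almost every $t$, $\Tr[A_*(t)Y']\leqslant1$ for all $Y'\in\Cm'$.

\paragraph*{Removing the restriction.}
Fix such a $t$. From $X\geqslant\xi\id$ we get $A_*(t)\geqslant\xi Y_*(t)^{-1}$. The choice $Y'=Y_0$ then gives $\xi\Tr[Y_*(t)^{-1}Y_0]\leqslant1$, and hence
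\begin{equation}\label{eq:lowerY}
Y_*(t)\geqslant\xi Y_0 .
\end{equation}
For any $Y'\in\Cm$, the midpoint $(Y'+Y_*(t))/2$ therefore lies in $\Cm'$. Its trace against $A_*(t)$ is at most one, so $\Tr[A_*(t)Y']\leqslant1$. This is \eqref{eq:KKT}. \qed

\subsection*{Proof of Theorem~\ref{thm:main}}

Define
\begin{equation}
\Lambda=\LL_X[\bY_*],\qquad
\ell_n=\Tr\big[X^{\otimes n}\ln S_n\big],\qquad
\Delta_n=\Lambda-(\ell_n-\ell_{n-1}),\qquad
\psi_n=(\sqrt X)^{\otimes n},
\end{equation}
with $\ell_0=0$. Classically, $\Delta_n$ is the excess log loss of the Bayesian prediction of the $n$th observation, as in the chain-rule analysis of Ref.~\cite{CB}. We first show that $\Delta_n$ is small, and then that it controls the posterior.

\begin{lemma}\label{lem:increment}
For a regular prior, $\Delta_n\leqslant\kappa/n$ for every $n\geqslant1$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:C} with the evidence $X^{\otimes n}$, the constant path $Y(t)=S_n$, and $Z(t)=S_{n-1}\otimes Y_*(t)$. Then $A_{\bY}=A_n$, and Lemma~\ref{lem:succession} allows $c=1+\kappa/n$. By \eqref{eq:additive}, the conclusion reads $\ell_{n-1}+\Lambda\leqslant\ell_n+\ln(1+\kappa/n)$.
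\end{proof}

\begin{lemma}\label{lem:tail}
Let $\mu$ be any prior with $S_n>0$ for all $n$. Then $\Delta_n\geqslant0$ for all $n\geqslant1$. Moreover, there is a $c_1>0$, depending only on $m$ and $\xi$, such that for all $n,r\geqslant1$ and $\eta>0$,
\begin{equation}\label{eq:tail}
\int\beta_0(t)\,\pi_{n,t}\big\{Y:\|Y-Y_*(t)\|_1>\eta\big\}\,dt
\leqslant2\sum_{k=n+1}^{n+r}\Delta_k+(4m^2+1)\,e^{-c_1r\eta^2}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Adding $r$ copies.}
For $n\geqslant0$, apply \eqref{eq:A} with the evidence $X^{\otimes(n+r)}$, the path $Y(t)=S_n\otimes Y_*(t)^{\otimes r}$, and the constant path $Z(t)=S_{n+r}$. With $G=G_{\bY_*}(1+it)$, we have
\begin{equation}
F(t)=S_{n+r}^{(1+it)/2}\Big[\big(S_n^{-(1+it)/2}\psi_n\big)\otimes\big(G^{-1}\sqrt X\big)^{\otimes r}\Big],
\end{equation}
and the inequality becomes
\begin{equation}\label{eq:cavity}
\int\beta_0\Big(1-\|F\|_2^2+\|F-\psi_{n+r}\|_2^2\Big)dt
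\leqslant\ell_n+r\Lambda-\ell_{n+r}=\sum_{k=n+1}^{n+r}\Delta_k .
\end{equation}
Insert $S_{n+r}=\int Y^{\otimes n}\otimes Y^{\otimes r}\mu(dY)$ into $F^\dagger F$ and trace out the first $n$ copies. The trace over these copies is the density in \eqref{eq:posterior}, so
\begin{equation}\label{eq:reduced}
\Tr_{1\dots n}\big[F(t)^\dagger F(t)\big]=\int\tilde Y^{\otimes r}\,\pi_{n,t}(dY),
\qquad
\tilde Y=\sqrt X\,G^{-\dagger}\,Y\,G^{-1}\sqrt X .
\end{equation}
For almost every $t$, \eqref{eq:KKT} gives $\Tr\tilde Y=\Tr[A_*(t)Y]\leqslant1$ for all $Y\in\Cm$. Hence $\|F(t)\|_2\leqslant1$, and \eqref{eq:cavity} with $r=1$ shows that $\Delta_{n+1}\geqslant0$.

\emph{Testing the added copies.}
Fix such a $t$. We have $Y-Y_*(t)=G^\dagger X^{-1/2}(\tilde Y-X)X^{-1/2}G$ and $G^\dagger G=Y_*(t)\leqslant\id$. Therefore
\begin{equation}\label{eq:distort}
\|\tilde Y-X\|_1\geqslant\xi\,\|Y-Y_*(t)\|_1 .
\end{equation}
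Choose an informationally complete POVM $\{E_j\}_{j=1}^{m^2}$, depending only on $m$. There is a $c_0>0$ such that $\max_j|\Tr[E_jD]|\geqslant c_0\|D\|_1$ for every Hermitian $D$. Put $\alpha=c_0\xi\eta/2$. Measure this POVM on each of $r$ copies, and let $\Pi$ be the effect of the event that, for every $j$, the frequency of outcome $j$ is within $\alpha$ of $\Tr[E_jX]$. Hoeffding's inequality gives
\begin{equation}\label{eq:hoeffding}
\Tr\big[X^{\otimes r}(\id-\Pi)\big]\leqslant2m^2e^{-2r\alpha^2},
\qquad
\Tr\big[\tilde Y^{\otimes r}\Pi\big]\leqslant e^{-2r\alpha^2}\quad\text{if }\|Y-Y_*(t)\|_1>\eta .
\end{equation}
For the second bound, complete the numbers $\Tr[E_j\tilde Y]$ to a probability distribution by adding a dummy outcome. By \eqref{eq:distort}, one of them differs from $\Tr[E_jX]$ by at least $2\alpha$, so the event requires a one-sided deviation of at least $\alpha$ in that frequency.

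Let $B=\{Y:\|Y-Y_*(t)\|_1>\eta\}$ and $Q=\id\otimes(\id-\Pi)^{1/2}$. Since $\Tr[\tilde Y^{\otimes r}\Pi]\leqslant1$ for every $Y\in\Cm$, Eqs.~\eqref{eq:reduced} and \eqref{eq:hoeffding} yield
\begin{align}
\pi_{n,t}(B)-e^{-2r\alpha^2}
&\leqslant1-\int\Tr\big[\tilde Y^{\otimes r}\Pi\big]\,\pi_{n,t}(dY)
=1-\|F\|_2^2+\|FQ\|_2^2\nonumber\\
&\leqslant1-\|F\|_2^2+2\|F-\psi_{n+r}\|_2^2+2\|\psi_{n+r}Q\|_2^2 .
\end{align}
The last term equals $2\Tr[X^{\otimes r}(\id-\Pi)]$ and is at most $4m^2e^{-2r\alpha^2}$. Integrating against $\beta_0$ and using \eqref{eq:cavity} together with $\|F\|_2\leqslant1$ proves \eqref{eq:tail}, with $c_1=c_0^2\xi^2/2$.
\end{proof}

\paragraph*{Parts (b) and (c).}
Put $\eta=R/\sqrt n$. We may assume $\eta\leqslant2$, since otherwise the event in \eqref{eq:contraction} is empty. Choose $r=\lceil\ln(2+R^2)/(c_1\eta^2)\rceil$. By Lemma~\ref{lem:increment}, the right-hand side of \eqref{eq:tail} is at most
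\begin{equation}
\frac{2\kappa}{n}+\frac{2\kappa\ln(2+R^2)}{c_1R^2}+\frac{4m^2+1}{2+R^2}.
\end{equation}
Since $1/n\leqslant4/R^2$, this proves (b).

We now integrate the tail bound (b) over $1\leqslant R\leqslant2\sqrt n$, and use the trivial bound for $R<1$. After enlarging $C$, this gives
\begin{align}
\iint\beta_0(t)\,\|Y-Y_*(t)\|_1\,\pi_{n,t}(dY)\,dt&\leqslant\frac{C}{\sqrt n},\label{eq:first}\\
\iint\beta_0(t)\,\|Y-Y_*(t)\|_1^2\,\pi_{n,t}(dY)\,dt&\leqslant\frac{C\ln^2(2n)}{n}.\label{eq:second}
\end{align}
The left-hand side of \eqref{eq:first} is the cost of a coupling of the two measures in \eqref{eq:KMlimit}. This proves (c).

These estimates are averages over $t$ and do not yet apply to the Petz map at $t=0$. The next lemma bounds how quickly the posterior can change with $t$.

\begin{lemma}\label{lem:lipschitz}
For a regular prior, $W(\pi_{n,t},\pi_{n,t'})\leqslant2\sqrt{(n+\kappa)/\gamma}\;|t-t'|$.
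\end{lemma}

\begin{proof}
Let $H=\ln S_n-\ell_n\id$ and $\phi_t=e^{-itH/2}\psi_n$. The measure $\pi_{n,t}$ is the outcome distribution of the fixed POVM $S_n^{-1/2}Y^{\otimes n}S_n^{-1/2}\mu(dY)$ in the state $\phi_t\phi_t^\dagger$. Since $\Cm$ has diameter at most $2$,
\begin{equation}\label{eq:speed}
W(\pi_{n,t},\pi_{n,t'})
\leqslant\|\phi_t\phi_t^\dagger-\phi_{t'}\phi_{t'}^\dagger\|_1
\leqslant2\|\phi_t-\phi_{t'}\|_2
\leqslant|t-t'|\,\|H\psi_n\|_2 .
\end{equation}

We bound the variance $\|H\psi_n\|_2^2$ by the Efron--Stein argument~\cite{ES}. On the $n$-fold tensor power of the Hilbert--Schmidt space, let $P_k$ project the $k$th factor onto the unit vector $\sqrt X$. These projections commute, so $1-P_1\cdots P_n\leqslant\sum_k(1-P_k)$. Furthermore, $H\psi_n=(1-P_1\cdots P_n)[(\ln S_n)\psi_n]$, and $1-P_n$ annihilates $(\ln S_{n-1}\otimes\id)\psi_n$. By permutation invariance,
\begin{equation}\label{eq:ES}
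\|H\psi_n\|_2^2\leqslant n\,\big\|(\ln S_n-\ln S_{n-1}\otimes\id)\psi_n\big\|_2^2=4n\,\|g'(0)\|_2^2,
\end{equation}
where $g(z)=(S_{n-1}^{z/2}\otimes\id)\,S_n^{-z/2}\psi_n$.

The function $g$ is entire and bounded on $|\operatorname{Re}z|\leqslant1$. From $\id\leqslant Y_0/\gamma$ and Lemma~\ref{lem:succession},
\begin{equation}
\|g(1+it)\|_2^2=\Tr\big[A_n(t)(S_{n-1}\otimes\id)\big]\leqslant\frac{1+\kappa/n}{\gamma}.
\end{equation}
From $S_n\leqslant S_{n-1}\otimes\id$ we get $\|g(-1+it)\|_2\leqslant1$. The maximum principle on the strip and Cauchy's estimate on the unit disk give $\|g'(0)\|_2^2\leqslant(1+\kappa/n)/\gamma$. Together with \eqref{eq:speed} and \eqref{eq:ES}, this proves the lemma.
\end{proof}

\paragraph*{Part (a) and continuity of the path.}
Let $n\leqslant n'\leqslant2n$ and $h(t)=W(\pi_{n,t},\pi_{n',t})$. By \eqref{eq:second}, Jensen's inequality, and the triangle inequality through $\delta_{Y_*(t)}$,
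\begin{equation}
\int\beta_0(t)\,h(t)^2\,dt\leqslant\frac{C'\ln^2(2n)}{n}
\end{equation}
for a constant $C'$. By Lemma~\ref{lem:lipschitz}, $h$ is Lipschitz with constant $L=4\sqrt{(2n+\kappa)/\gamma}$. Let $|t_0|\leqslant T$. Then $h\geqslant h(t_0)/2$ on the interval of length $h(t_0)/L\leqslant1$ centered at $t_0$. Hence
\begin{equation}
\beta_0(T+1)\,\frac{h(t_0)^3}{4L}\leqslant\frac{C'\ln^2(2n)}{n},
\qquad\text{so}\qquad
h(t_0)\leqslant C_T\,n^{-1/6}\ln^{2/3}(2n),
\end{equation}
with $C_T$ independent of $n$, $n'$, and $t_0$. Summing over successive doublings of $n$ extends this bound to all $n'\geqslant n$, with a larger constant.

The probability measures on $\Cm$ form a complete metric space under $W$. Therefore $\pi_{n,t}$ converges at the stated rate, uniformly for bounded $t$, to a limit $\pi_{\infty,t}$ that is continuous in $t$. By \eqref{eq:first} and Fatou's lemma, $\pi_{\infty,t}=\delta_{Y_*(t)}$ for almost every $t$. The point masses form a closed set, so $\pi_{\infty,t}$ is a point mass for every $t$. Its location is a continuous version of $\bY_*$. \qed

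\subsection*{Priors of full support}

Suppose only that $\mu$ gives positive weight to every nonempty relatively open subset of $\Cm$. We show that
\begin{equation}\label{eq:cesaro}
\frac1N\sum_{n=1}^N\int\beta_0(t)\,W\big(\pi_{n,t},\delta_{Y_*(t)}\big)\,dt\longrightarrow0 .
\end{equation}
Fix $0<\epsilon<1$. By compactness, all trace-norm balls of radius $\epsilon\xi\gamma$ centered in $\Cm$ have weight at least some $p_\epsilon>0$. By \eqref{eq:lowerY}, every $Y$ in the ball around $Y_*(t)$ satisfies $Y\geqslant(1-\epsilon)Y_*(t)$. Thus $S_N\geqslant p_\epsilon(1-\epsilon)^NY_*(t)^{\otimes N}>0$ for almost every $t$. Applying \eqref{eq:C} to the constant path $S_N$ and to $\bY_*^{\otimes N}$ gives
\begin{equation}
\sum_{k=1}^N\Delta_k=N\Lambda-\ell_N\leqslant-\ln p_\epsilon-N\ln(1-\epsilon).
\end{equation}
Since $\epsilon$ is arbitrary and $\Delta_k\geqslant0$, the Ces\`aro means of $\Delta_k$ tend to zero. Now average \eqref{eq:tail} over $n\leqslant N$, and use $W(\pi_{n,t},\delta_{Y_*(t)})\leqslant\eta+2\pi_{n,t}\{\|Y-Y_*(t)\|_1>\eta\}$. Letting $N\to\infty$, then $r\to\infty$, and then $\eta\to0$ proves \eqref{eq:cesaro}.

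\subsection*{Proof of Theorems~\ref{thm:criterion} and~\ref{thm:generic}}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
By Theorem~\ref{thm:main}(c) and the positivity of $\beta_0$, statement (i) holds iff $\bY_*$ is constant. A constant maximizer also maximizes among constant paths, so it equals $\hat Y$. By Theorem~\ref{thm:main}(a), both (i) and (ii) are therefore equivalent to $Y_*(t)\equiv\hat Y$. By Theorem~\ref{thm:path}, this holds iff \eqref{eq:criterion} holds for almost every $t$, and hence for every $t$ by continuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Points of the relative interior of $\Cm$ have full rank, because they dominate a positive multiple of $Y_0$. Let $V^\perp$ be the orthogonal complement of $V$ in the Hermitian matrices. Let $\Omega_Y(D)=\int_0^1Y^sDY^{1-s}ds$, whose inverse is the derivative of the logarithm at $Y$.

For $X\in\mathcal{U}$, stationarity at $\hat Y$ gives $\Tr[\Omega_{\hat Y}^{-1}(X)Y]=\Tr[\Omega_{\hat Y}^{-1}(X)\hat Y]=1$ for all $Y\in\Cm$. Thus
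\begin{equation}\label{eq:param}
X=\hat Y+\Omega_{\hat Y}(N),\qquad N=\Omega_{\hat Y}^{-1}(X)-\id\in V^\perp .
\end{equation}
Decompose $N=\sum_\omega N_\omega$, where $[\ln\hat Y,N_\omega]=\omega N_\omega$. In the eigenbasis of $\hat Y$, we find
\begin{equation}\label{eq:frequencies}
\hat Y^{-(1+it)/2}X\hat Y^{-(1-it)/2}-\id=\sum_\omega e^{-i\omega t/2}\,\frac{2\sinh(\omega/2)}{\omega}\,N_\omega ,
\end{equation}
with the ratio equal to one at $\omega=0$.

The left-hand side of \eqref{eq:criterion} is linear in $Y$ and equals one at the interior point $\hat Y$. So (iii) holds iff \eqref{eq:frequencies} lies in $V^\perp$ for all $t$. The exponentials are linearly independent and the ratios are nonzero. Hence (iii) is equivalent to $N_\omega\perp V$ for all $\omega$, and thus to $\hat Y^{it}N\hat Y^{-it}\in V^\perp$ for all $t$.

For fixed $\hat Y$, the operators $N$ with this property form a subspace of $V^\perp$. This subspace is all of $V^\perp$ iff $V^\perp$, or equivalently $V$, is invariant under conjugation by $\hat Y^{it}$. That is the condition $i[\ln\hat Y,V]\subseteq V$, which proves the first assertion.

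The same condition states that finitely many real-analytic functions of $\hat Y$ vanish. The relative interior is connected, so if the condition fails somewhere, it fails almost everywhere. By Fubini's theorem, the pairs $(\hat Y,N)$ with the above property then form a null set. The map $(\hat Y,N)\mapsto X$ in \eqref{eq:param} is smooth. Its domain and its target, the Hermitian matrices of unit trace, both have dimension $m^2-1$. It therefore sends null sets to null sets, which proves the second assertion.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:nogo}}

Let $J=\sum_{k=1}^n\sigma_z^{(k)}$. By Schur--Weyl duality, a permutation-invariant operator on $n$ qubits acts as one matrix in each total-spin representation, and trivially on the multiplicity spaces. The spectrum of $J$ is simple in each such representation. Hence all permutation-invariant operators that commute with $J$ commute with each other.

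Fix $\eta>0$. Let $B\subset\Cm$ be the set of states whose Bloch radius differs from $a/\sqrt{1-b^2}$ by more than $\eta$. The prior and $B$ are invariant under rotations about the $z$ axis. The observation above therefore applies to $S_n$, to $S_n(B)=\int_BY^{\otimes n}\mu(dY)$, and to the pinching $Z_n$ of $X^{\otimes n}$ in the eigenspaces of $J$. By \eqref{eq:bayesian},
\begin{equation}
\Tr[Z_nM_n(B)]=\Tr\big[Z_nS_n^{-1}S_n(B)\big]=\Tr\big[X^{\otimes n}S_n^{-1}S_n(B)\big]=\pi_{n,t}(B)
\end{equation}
for every $t$. The trace-norm distance of two qubit states is the Euclidean distance of their Bloch vectors. By \eqref{eq:circle}, every $Y\in B$ thus satisfies $\|Y-Y_*(t)\|_1>\eta$ for all $t$. Theorem~\ref{thm:main}(b) with $R=\eta\sqrt n$ gives $\Tr[Z_nM_n(B)]=O(n^{-1}\ln n)$.

Let $P$ be the spectral projection of $J$ onto $[nb-n^{2/3},\,nb+n^{2/3}]$, and let $P^\perp=\id-P$. Chebyshev's inequality gives $\Tr[X^{\otimes n}P^\perp]\leqslant n^{-1/3}$. The interval contains at most $n^{2/3}+1$ eigenvalues of $J$, so the pinching inequality~\cite{Hayashi} gives $PX^{\otimes n}P\leqslant(n^{2/3}+1)Z_n$. Using $X^{\otimes n}\leqslant2PX^{\otimes n}P+2P^\perp X^{\otimes n}P^\perp$, we conclude that
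\begin{equation}
\Tr\big[X^{\otimes n}M_n(B)\big]\leqslant2(n^{2/3}+1)\Tr[Z_nM_n(B)]+2n^{-1/3}=O(n^{-1/3}\ln n).
\end{equation}
This proves the convergence of the Bloch radius. The MLE has the strictly smaller radius $a$. \qed

\end{document}
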